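# Efficiency of Markov Decision Processes on Long Finite Missions: Undecidability and the Worst-Case Price of Ignoring the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of a policy in a Markov decision process (MDP) is the expected ratio of accumulated reward to accumulated cost. Its long-run optimum $J$ can be computed in polynomial time, also under a linear temporal logic (LTL) task. We ask whether $J$ describes the optimal efficiency $V_N$ of a long mission of known length $N$, as it does for average reward. Our main result is that it is **undecidable** whether $\lim_N V_N=J$. This holds for finite, fully observed MDPs with a single ratio objective, costs in $[1,3]$ and no LTL task. We also determine the worst-case discrepancy. Suppose that rewards are nonnegative, costs lie in $[1,\kappa]$, and a mission may spend at most $\sqrt N$ expected steps outside accepting end components. Then $\limsup_N V_N\le \frac{\kappa\ln\kappa}{\kappa-1}J$, and the factor is best possible.

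## I. Introduction

Controllers for autonomous systems are usually designed for an infinite horizon and then run for a long but finite time. For average reward, this practice is fully justified. The optimal $N$-step average of a finite MDP is within $O(1/N)$ of the long-run optimum, and one stationary policy achieves this for every $N$ [5], [6]. Even in stochastic games, the finite-horizon values converge to a long-run value that can be computed exactly [7]–[9].

When actions consume different amounts of a resource, a more suitable measure is *efficiency*, the ratio of reward to cost [2], [3]. Cost per cycle under LTL constraints is a related criterion [4]. Chen, Yin, Li and Yin [1] maximize the lower limit of the expected ratio subject to an almost-sure LTL task. They obtain $\epsilon$-optimal stationary policies in polynomial time. In these works the policy is fixed first, and the horizon then tends to infinity.

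In this work, we fix the length of the mission first and then optimize. The order matters, because a policy that knows the horizon can time an irreversible risk so that good outcomes carry more weight in the ratio than bad ones. We prove two theorems.

- **Exact analysis is impossible (Theorem 2).** No algorithm decides whether the long-run optimal policy is asymptotically optimal for long missions. No algorithm decides whether $\lim_N V_N$ exceeds a given rational number. Both statements hold without an LTL task.
- **The worst-case loss is logarithmic in the spread of the costs (Theorem 1).** For nonnegative rewards, costs in $[1,\kappa]$ and the missions defined in Section III, the worst-case factor is exactly $\kappa\ln\kappa/(\kappa-1)$. We also find the exact factor for each bound on the number of sojourns in end components.

We add a simple approximate synthesis procedure.

The advantage of knowing the horizon has been studied in games with vector payoffs, where weak and uniform approachability differ [10], [11]. Gains from adapting a denominator go back to Chow and Robbins [13], and one of our bounds is a prophet inequality of Hill and Kertz [12]. The undecidability results for MDPs known to us rely on partial observation [14], branching-time specifications [15], or threshold constraints on several accumulated weights [16]. For fully observed MDPs with one scalar objective, the closest results are EXPTIME-completeness for a horizon given in binary [17] and Skolem-hardness of conditional expectations and related quantities [18]. To our knowledge, neither of our theorems was known.

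Our reduction stores two counters in one real number and checks each guess in a side branch. This idea comes from timed games, where an opponent performs the checks [19]. An MDP has no opponent, and its payoff here is smooth. The new ingredient is an exact algebraic identity (Lemma 5) by which chance alone enforces a prescribed multiplication.

Sections II and III give the model and the problem. Section IV treats communicating MDPs, and Section V bounds the gap in general. Section VI proves undecidability. Section VII presents the approximate synthesis, Section VIII gives two case studies, and Section IX concludes.

## II. Preliminary

### A. Markov Decision Processes

An MDP $\mathcal M=(S,s_0,A,P)$ has finite state and action sets. Policies may be randomized and history-dependent. An *end component* (EC) is a strongly connected sub-MDP, and an *MEC* is a maximal EC. The MDP is *communicating* if it is itself an EC.

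### B. Ratio Objectives for Efficiency

Each state-action pair has a reward $\mathtt R(s,a)\ge0$ and a cost $\mathtt C(s,a)\in[1,\kappa]$, where $\kappa>1$. Write $R_t$ and $C_t$ for their values at step $t$, and put
$$F_N=\frac{\sum_{t<N}R_t}{\sum_{t<N}C_t}.$$

### C. Linear Temporal Logic and Product MDPs

We take $\mathcal M$ to be the product of the system with a deterministic parity automaton for an LTL formula $\varphi$. Let $\Pi^\varphi$ be the set of policies that satisfy $\varphi$ with probability one. After the usual pruning [21], such a policy exists from every state.

An EC is *accepting* if its largest priority is even. The maximal accepting ECs (*MAECs*) are disjoint, since the union of two intersecting accepting ECs is accepting. An *AMEC* is an MEC that contains an MAEC. For $\varphi=\mathit{true}$, every EC is accepting.

The long-run optimal efficiency is
$$J(s)=\sup_{\mu\in\Pi^\varphi}\liminf_{N\to\infty}E^\mu_s[F_N],\qquad J=J(s_0).$$
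We use two results of [1].

- **(F1)** For each $\epsilon>0$, some stationary $\mu\in\Pi^\varphi$ satisfies $\lim_N E^\mu[F_N]\ge J-\epsilon$.
- **(F2)** If $s$ lies in an MAEC $\mathcal E$, then $J(s)\ge g_{\mathcal E}$. Here $g_{\mathcal E}$ is the largest reward-to-cost ratio of a stationary state-action distribution on $\mathcal E$.

## III. Problem Formulation

A step is *off-task* if its state-action pair belongs to no MAEC. Let $O_N$ count the off-task steps among the first $N$.

**Problem 1 (Efficiency of Long Missions).** Determine the behavior, as $N\to\infty$, of
$$V_N=\sup\{E^\mu[F_N]:\ \mu\in\Pi^\varphi,\ E^\mu[O_N]\le\sqrt N\}.$$

**Remark 1.** Without the bound on $O_N$, a policy could postpone the task until the mission is over. That variant is the case $\varphi=\mathit{true}$ on the pruned MDP. For $\varphi=\mathit{true}$, the bound holds automatically for large $N$, because the expected number of steps outside MECs is bounded uniformly over policies.

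**Proposition 1.** $\liminf_N V_N\ge J$.

*Proof.* Under the policy in (F1), every reachable recurrent class is an accepting EC. The expected total number of off-task steps is therefore finite, so the policy is admissible for all large $N$. ∎

## IV. Case of Communicating MDPs

We begin with two observations that hold for every MDP. A policy may take any action and then continue near-optimally, and one step changes $F_N$ by $O(1/N)$. Hence
$$J(s)\ge\sum_{s'}P(s'\mid s,a)J(s')\quad\text{for all }s,a.\tag{1}$$
Applying (1) at a minimizer of $J$ in an MEC shows that $J$ is constant on that MEC.

**Lemma 1.** There is a constant $B$, depending only on $\mathcal M$, such that for every policy and every $N$,
$$E[F_N]\le E\left[\frac{\sum'_{t<N}J(s_t)C_t}{\sum_{t<N}C_t}\right]+B\,\frac{\sqrt N+E[O_N]}{N}.$$
The primed sum ranges over the steps whose state-action pair lies in an AMEC.

*Proof.* By linear programming duality, each MAEC $\mathcal E$ has a potential vector $\psi$ such that, on the pairs of $\mathcal E$,
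$$\mathtt R(s,a)-g_{\mathcal E}\mathtt C(s,a)\le\psi(s)-\sum_{s'}P(s'\mid s,a)\psi(s').$$
Set $\psi=0$ outside the MAECs. By (F2) and $J\ge0$, summation gives
$$\sum_{t<N}R_t\le{\sum_{t<N}}'J(s_t)C_t+M_N+2\|\psi\|_\infty+B'O_N.$$
Here $B'$ is a constant and $M_N$ is a martingale with bounded increments, so $E|M_N|=O(\sqrt N)$. Divide by $\sum_{t<N}C_t\ge N$ and take expectations. ∎

**Proposition 2.** If $\mathcal M$ is communicating, then $V_N\le J+O(N^{-1/2})$ and $V_N\to J$.

*Proof.* Here $J(\cdot)$ is constant. Apply Lemma 1 and Proposition 1. ∎

Case Study 2 shows that the order $N^{-1/2}$ cannot be improved.

## V. The Gap in the General Case

### A. Station MDPs

Our constructions use MDPs of a simple form, with $\varphi=\mathit{true}$. Each state has one reward-cost pair $(r,c)$, shared by all its actions. A *sink* is absorbing. A *station* has a self-loop action and finitely many *exits*. Each exit is a lottery over states that gives positive probability to sinks.

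A *node* is a finite sequence of exits and their outcomes that ends at a station. A *schedule* distributes one unit of time. It assigns to each node a waiting time, at most the time remaining, and an exit. Waiting for time $u$ accumulates reward $ru$ and cost $cu$.

A sink is reached with probability one. If the sink $(r,c)$ is reached with accumulated reward $R$, accumulated cost $C$ and remaining time $\tau$, the payoff is
$$\frac{R+r\tau}{C+c\tau}.\tag{2}$$

**Lemma 2.** In a station MDP, $V_N$ converges to the supremum of the expected payoff over all schedules. Moreover, $J$ is the supremum over those schedules that always wait either no time or all of the remaining time.

*Proof.* For large $N$ the bound on $O_N$ is vacuous, so some deterministic policy attains $V_N$. Dividing its sojourn lengths by $N$, exit steps included, gives a schedule with the same expected payoff.

Conversely, implement a waiting time $u$ by $\max\{1,\lfloor Nu\rfloor\}$ steps. On each finite branch, $F_N$ converges to (2), and dominated convergence applies.

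Finally, under any fixed policy the run almost surely stays in one state forever, and $F_N$ converges to the ratio $r/c$ of that state. Maximizing the expectation of this ratio is a finite stopping problem. Its deterministic policies correspond to the schedules described. ∎

### B. The Sharp Bound

A *sojourn* is a maximal interval of steps whose state-action pairs lie in one AMEC. The *depth* $d\le\infty$ of $\mathcal M$ is the supremum of the number of sojourns on a path. Define
$$\Lambda(\kappa,d)=\frac{\kappa\,d\,(1-\kappa^{-1/d})}{\kappa-1},\qquad \Lambda(\kappa,\infty)=\frac{\kappa\ln\kappa}{\kappa-1}.$$
The factor $\Lambda(\kappa,d)$ equals $1$ at $d=1$ and increases to $\Lambda(\kappa,\infty)$.

**Lemma 3.** Let $u_1,\dots,u_n\ge0$ have sum at most $1$, let $u_i\le e_i\le\kappa u_i$, and put $y_i=1+\sum_{j\le i}(e_j-u_j)$. Then $\sum_i e_i/y_i\le\Lambda(\kappa,n)$.

*Proof.* With $y_0=1$, write $e_i=\frac{\kappa}{\kappa-1}(y_i-y_{i-1})+\zeta_i$. Then $\zeta_i=\frac{\kappa u_i-e_i}{\kappa-1}\ge0$ and $\sum_i\zeta_i\le\frac{\kappa-y_n}{\kappa-1}$. Since $y_i\ge y_1$,
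$$\sum_i\frac{e_i}{y_i}\le\frac{\kappa}{\kappa-1}\left(n-\sum_{i=2}^n\frac{y_{i-1}}{y_i}-\frac{y_n}{\kappa y_1}\right).$$
The $n$ subtracted terms have product $1/\kappa$, so their sum is at least $n\kappa^{-1/n}$. ∎

**Theorem 1.** Let $\mathcal M$ have nonnegative rewards, costs in $[1,\kappa]$ and depth at most $d$.

1. $V_N\le\Lambda(\kappa,d)\,J+O(N^{-1/2})$. The factor is best possible for every $\kappa>1$ and every $d\le\infty$.
2. If also $\mathtt R\le\mathtt C$, then $V_N\le J-J\ln J+O(N^{-1/2})$. For each value $J\in(0,1)$, this is the best bound that is independent of $\kappa$ and $d$.

The implied constants depend on $\mathcal M$. Both bounds are sharp already for $\varphi=\mathit{true}$.

*Proof.* *Upper bounds.* Truncate the run at step $N$. Let the $i$-th sojourn have length $Nu_i$ and cost $Ne_i$, and define $y_i$ as in Lemma 3. The total cost of the mission is at least $Ny_i$ for every $i$.

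Put $q_t=e_i/y_i$ if the last step of sojourn $i$ is $t-1$, and $q_t=0$ otherwise. In the first case, $s_t$ still lies in the same MEC. The ratio in Lemma 1 is therefore at most $\sum_{t\le N}q_tJ(s_t)$.

The weight $q_t$ is known once the action at step $t$ has been chosen. By Lemma 3, $\sum_tq_t\le\Lambda:=\Lambda(\kappa,d)$ on every path. It follows from (1) that
$$\sum_{t<n}q_tJ(s_t)+\Big(\Lambda-\sum_{t<n}q_t\Big)J(s_n)$$
is a supermartingale. Its second term is nonnegative, so $E\sum_tq_tJ(s_t)\le\Lambda J$. This proves the first bound.

For the second, the ratio in Lemma 1 is at most $\max_tJ(s_t)\le1$. By (1), $\Pr(\max_tJ(s_t)\ge y)\le\min\{1,J/y\}$. Integration over $y\in[0,1]$ gives $J-J\ln J$, as in [12].

*Sharpness.* Consider a ladder of states $1,\dots,d$ that starts at state $1$ and in which state $d$ is a sink. The exit of station $i<d$ leads to $i+1$ with probability $p$, and otherwise to the sink $(0,1)$. The depth is $d$.

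Give state $i$ the cost $\kappa$ and the ratio $r/c=p^{1-i}$. The ratio of the current state is a martingale, so $J=1$. Define $t_i$ by $1+(\kappa-1)t_i=\kappa^{i/d}$, and leave station $i$ at time $t_i$. Counting only the reward earned in the last ladder state visited, the expected payoff is at least
$$(1-p)\sum_{i=1}^d\frac{\kappa(t_i-t_{i-1})}{\kappa^{i/d}}=(1-p)\Lambda(\kappa,d).$$
Let $p\to0$. For infinite depth, also let $d\to\infty$.

For the second bound, fix $x\in(0,1)$ and $p=x^{1/(d-1)}$. Give state $i$ the cost $L^i$ and the ratio $p^{d-i}$, so that $J=x$. Wait for time $1/d$ at each station. As $L\to\infty$, the payoff tends to the ratio of the last ladder state visited. The expectation of that ratio is $x+(d-1)(1-p)x$, which tends to $x-x\ln x$ as $d\to\infty$. ∎

## VI. Undecidability in the General Case

**Theorem 2.** There are a rational number $\theta$ and an algorithm that turns any two-counter machine into a finite MDP with the following properties.

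- The data are rational, the rewards are nonnegative, the costs lie in $[1,3]$, and $\varphi=\mathit{true}$.
- $J=\theta$, and $\lim_NV_N$ exists.
- $\lim_NV_N>\theta$ if and only if the machine halts from zero counters.

Consequently, it is undecidable whether $\lim_NV_N=J$, and whether $\lim_NV_N$ exceeds a given rational number.

### A. Overview of the Approach

We build a station MDP and give each state a potential. The expected payoff of a competitive schedule will be $\theta$, minus a sum of nonnegative losses, plus a small prize for halting. Zero loss forces waiting times that multiply a real register by prescribed factors. The prize is so small that it cannot pay for an incorrect simulation.

We allow rewards of either sign. Adding a fixed multiple of the costs at the end makes them nonnegative and shifts all efficiencies by one constant.

Put $\gamma=19/20$. We use small positive rationals $\eta,\rho,\beta$, chosen in this order. No constant depends on the machine.

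### B. Coordinates and Two Kinds of Exit

Every station except the initial one has reward $0$ and cost in $[1,1+4\eta]$. Suppose that the initial station was left with accumulated reward $R<0$. Since (2) is invariant under scaling, we use the coordinates
$$X=C/|R|,\qquad Y=\tau/|R|,\qquad K_c=X+cY.$$
The sink $(r,c)$ pays $(rY-1)/K_c$. Waiting at a station of cost $c$ lowers $Y$ and leaves $K_c$ unchanged. Waiting also preserves the set
$$\Omega=\{X,Y\ge0:\ K_1\ge1-4\eta,\ K_{1+4\eta}\le1+4\eta\}.$$
On $\Omega$ we have $Y\le1$, and $|K_c-1|\le4\eta$ for every station cost $c$.

The *potential* of a sink is its payoff. The potential of a station of cost $c$ is a function of $K_c$, so waiting does not change it. The *loss* of an exit taken at $(X,Y)$ is the potential of the station minus the expected potential of the successor. A station is *standard* if its potential is
$$f_c(K_c)=2-\tfrac\gamma2(K_c-1-c)^2.$$

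**Lemma 4.** Let $\eta$ be small. Let $c\in[1,1+4\eta]$, $K_0\in[1-4\eta,1+4\eta]$, $\alpha\in[0.85,0.98]$ and $v\ge2$ be rational. There is a rational lottery over two sinks, of costs $c$ and $c+1$, whose expected payoff on $\Omega$ is at most
$$v-\alpha/K+(K-K_0)^2/4,\qquad K=K_c.\tag{3}$$
Equality holds when $K=K_0$ and $Y=1/4$.

*Proof.* Put $h(z)=z/(1+z)$, $z=Y/K$, $z_0=1/(4K_0)$ and $h_0=h(z_0)$. Use the sink $(r_1,c)$ with probability $1-\pi$ and the sink $(r_2,c+1)$ with probability $\pi$. The expected payoff is
$$-1/K+(1-\pi)r_1z+\pi(r_2+1/K)h(z).$$
Define $\pi,M,r_1,r_2$ by
$$1-\pi h_0=\alpha,\quad Mh_0^2-\pi h_0/K_0=v,\quad(1-\pi)r_1=-Mh'(z_0),\quad\pi(r_2+1/K_0)=M.$$
Since $h_0$ is close to $1/5$, we have $0<\pi<1$ and $M\ge2$.

Now $h(z)-h'(z_0)z=h_0^2-(1+z)(h(z)-h_0)^2$. With $\Delta=1/K-1/K_0$, the expected payoff therefore equals
$$v-\alpha/K+\pi\Delta\,(h(z)-h_0)-M(1+z)(h(z)-h_0)^2.$$
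The last two terms sum to at most $\Delta^2/(4M)\le(K-K_0)^2/4$. They vanish at the stated point. ∎

At a standard station of cost $c$, a **stop with target $K_0$** is the exit of Lemma 4 with
$$\alpha=K_0^2f_c'(K_0),\qquad v=f_c(K_0)+\alpha/K_0.$$
As $\eta\to0$, these parameters tend to $\gamma$ and $2+\gamma/2$, so the lemma applies. The *miss* of a stop is $\xi=K_c-K_0$.

The function $f_c(K)-v+\alpha/K$ and its derivative vanish at $K_0$, and its second derivative tends uniformly to $\gamma$. For small $\eta$, the loss of a stop is thus at least $\xi^2/16$. The loss is zero if $\xi=0$ and $Y=1/4$.

The second kind of exit is the core of the reduction.

**Lemma 5.** Let $\eta$ be small. Take a standard station of cost $c$, standard stations of costs $c_j$, a rational $e\in[1,1+4\eta]$, and rational weights $w_j>0$ such that
$$\sum_jw_j(c_j-e)^2=(c-e)^2,\qquad p:=1-\sum_jw_j\ge\tfrac14.\tag{4}$$
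Put $k=(1+e)/2$ and $\xi=K_e-k$. There is an exit that leads to station $j$ with probability $w_j$, and otherwise to a new sink or a new auxiliary station, with the following properties.

- Its loss on $\Omega$ lies between $\xi^2/16$ and $\xi^2$.
- The auxiliary station has one exit, whose loss is nonnegative. That loss can be made zero if the station is entered with $\xi=0$ and $Y\ge1/4$.

*Proof.* Write $Z=K_e$ and $b=(c-e)-\sum_jw_j(c_j-e)=O(\eta)$. For every cost $c'$,
$$1+c'-K_{c'}=(2k-Z)+(c'-e)(1-Y).$$
By (4), the terms in $(1-Y)^2$ cancel, and
$$f_c(K_c)-\sum_jw_jf_{c_j}(K_{c_j})=2p-\tfrac{\gamma p}2(2k-Z)^2-\gamma b(2k-Z)(1-Y).$$
Substitute $(2k-Z)^2=\xi^2-k^2+2k(2k-Z)$, and then $2k-Z=(k^2-\xi^2)/Z$. The right side becomes
$$2p+\frac{\gamma pk^2}{2}-\gamma k^2\,\frac{pk+b(1-Y)}{Z}+\gamma\xi^2\left(\frac{pk+b(1-Y)}Z-\frac p2\right).\tag{5}$$

Give probability $p/2$ to the sink $(2\gamma k^2b/p,\ e)$. Give probability $p/2$ to an auxiliary station of cost $e$ whose potential is (3), with
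$$K_0=k,\qquad v=4+\gamma k^2,\qquad\alpha=2\gamma k^2(k+b/p)-1.$$
Here $\alpha\to0.9$ as $\eta\to0$. Lemma 4 supplies the exit of this station and gives the second property.

The two new states contribute exactly the first three terms of (5), plus $p\xi^2/8$. The loss is therefore
$$p\,\xi^2\left[\gamma\Big(\frac{k+b(1-Y)/p}{Z}-\frac12\Big)-\frac18\right].$$
The bracket tends uniformly to $0.35$ as $\eta\to0$, which gives the first property. ∎

We call this exit a **tick**, and $\xi$ its *miss*. The *register* at a station of cost $c$ is $D=K_c-(1+c)/2$. It satisfies $|D|\le6\eta$ on $\Omega$. At a tick with $e\ne c$, the register $D$ and the register $D_j$ of successor $j$ satisfy
$$D=\xi+(c-e)\big(Y-\tfrac12\big),\qquad D_j=\frac{c_j-e}{c-e}\,(D-\xi)+\xi.\tag{6}$$
Thus a zero miss determines the waiting time and multiplies the register by a constant.

### C. Simulation of a Two-Counter Machine

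Standard stations come in pairs whose costs differ by $\eta$. A tick *with factor $\lambda$* from cost $c$ to the other cost $c'$ of the pair uses $e=(c'+\lambda c)/(1+\lambda)$. If its miss is zero, (6) gives
$$D'=-\lambda D,\qquad Y=\tfrac12+(1+\lambda)\frac{D}{c-c'}.\tag{7}$$

**Main stations.** Each instruction has two *main* stations, of costs $1$ and $1+\eta$. The halting instruction is followed by an idle instruction that repeats forever. Put $x_0=1/50$. Counter values $n_1,n_2$ after $t$ instructions are encoded by
$$|D|=\eta x_0/G,\qquad G=2^{n_1}3^{n_2}5^t,$$
with $D<0$ at cost $1$ and $D>0$ at cost $1+\eta$.

The exits of main stations are ticks with the following factors. A conditional instruction has two exits, one for each claim about its counter. The test parameters are explained below.

| Exit | $\lambda$ | Test $(\mathcal P,s)$ |
|---|---|---|
| increment counter 1 | $1/10$ | $(\{2,3,5\},1)$ |
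| increment counter 2 | $1/15$ | $(\{2,3,5\},1)$ |
| claim $n_1=0$ | $1/5$ | $(\{3,5\},1)$ |
| claim $n_2=0$ | $1/5$ | $(\{2,5\},1)$ |
| claim $n_1>0$, decrement | $2/5$ | $(\{2,3,5\},2)$ |
| claim $n_2>0$, decrement | $3/5$ | $(\{2,3,5\},3)$ |
| halt or idle | $1/5$ | $(\{2,3,5\},1)$ |

With probability $1/2$, such a tick leads to the station of the next instruction that has the other cost. With probability $(1-\lambda^2/2)/\sigma^2$, it leads to a test station of cost $1+3\eta$, where
$$\sigma=\frac{1+3\eta-e}{|c-e|}\in[2,6].$$
The latter probability lies in $[1/72,1/4]$, and (4) holds. After a zero miss, the test is entered with $D=\sigma\eta x_0/G$.

**Tests.** Each main exit has its own pair of *test* stations, of costs $1+3\eta$ and $1+4\eta$. For each $\lambda\in\mathcal P$, each of them has a tick with factor $\lambda$ that leads to the other with probability $\lambda^{-2}$. Again (4) holds.

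Each test station also has a stop. Its target is $D=T$ at the lower cost and $D=-T$ at the higher cost, where
$$T=\sigma\eta x_0/s\in[\eta/75,\ 6\eta/50].$$
With zero misses, the target can be reached exactly when $G=sQ$ for some product $Q$ of elements of $\mathcal P$. For a valid encoding, this holds exactly when the claim of the exit, if it makes one, is true.

**The prize.** The halting exits enter a *marked* copy of their test. A tick at a marked station leads to its marked partner with probability $\rho\lambda^{-2}$, and to the unmarked partner with probability $(1-\rho)\lambda^{-2}$.

A marked stop uses $v+\beta$ in place of $v$. We record $\beta$ separately as a *prize* and add it to the loss as defined above. The loss of a marked stop then has the same properties as that of an ordinary stop.

**The initial station.** Let $X_0=1/4-\eta x_0$. The initial station has reward $-1/X_0$ and cost $1$. Leaving it with remaining time $\tau<1$ gives
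$$(X,Y)=\big(X_0,\ X_0\tau/(1-\tau)\big).$$
Let $\tau_0$ be the value for which $Y=3/4$. This point is interior to $\Omega$, and it has $D=-\eta x_0$ at cost $1$. Choose a closed interval $U\subset(0,1)$ around $\tau_0$ on which $(X,Y)\in\Omega$.

The first exit leads with probability $1/2$ to the cost-$1$ station of the first instruction. It leads with probability $1/4$ each to sinks $(4r_1,1)$ and $(4r_2,2)$. These sinks contribute $H_0(\tau)+r_1\tau+r_2h(\tau)$ to the expected payoff, where
$$H_0(\tau)=-\frac{(1-\tau)(2+\tau)}{4X_0(1+\tau)}.$$
Put $H(\tau)=H_0(\tau)+\frac12f_1\big(X_0/(1-\tau)\big)$, and set
$$r_1=-H'(\tau_0)-r_2h'(\tau_0),\qquad\theta=H(\tau_0)+r_1\tau_0+r_2h(\tau_0).$$

We have $h''\le-1/4$ on $[0,1]$. The payoffs on the machine branch are bounded by a constant that is independent of $r_2$, $\rho$ and $\beta\le1$. A large rational $r_2$ therefore ensures $\theta>0$ and the following.

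- If $\tau\in U$, the *initial loss* $\theta-H(\tau)-r_1\tau-r_2h(\tau)$ is at least $(\tau-\tau_0)^2$.
- If $\tau\notin U$, every schedule that uses this exit has expected payoff below $\theta$.

A second exit leads to the sink $(\theta,1)$. It pays at most $\theta$, and exactly $\theta$ if it is taken at once. This completes the construction. All costs lie in $[1,3]$.

### D. Correctness

*Proof of Theorem 2.* By Lemma 2, the limit exists. Since $0,1\notin U$, the same lemma gives $J=\theta$.

Consider a schedule that takes the first exit with $\tau\in U$. Potentials are bounded on $\Omega$, and the number of exits has a geometric tail. Telescoping gives
$$E[\text{payoff}]=\theta-E[\text{sum of all losses}]+\beta\omega,\tag{8}$$
where $\omega$ is the probability of taking a marked stop.

*Suppose that the machine halts.* Take $\tau=\tau_0$ and make only true claims. Make every miss zero, and steer each test to its target. Take all stops and auxiliary exits at $Y=1/4$.

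We check that the waiting times are nonnegative. By (7), main ticks occur at $Y=\frac12+(|D|+|D'|)/\eta$. These values are below $3/4$ and decrease. Test ticks occur at $Y=\frac12-(|D|+|D'|)/\eta$. These values decrease and are at least $\frac12-2T/\eta>\frac14$.

So the schedule is feasible. All its losses vanish and $\omega>0$. By (8), $\lim_NV_N>\theta$.

*Suppose that the machine does not halt.* Assume for a contradiction that some schedule has expected payoff above $\theta$. It must take the first exit with $\tau\in U$, and (8) gives $\omega>0$.

The main nodes form a single chain, and so do the marked nodes. Hence the marked stop is taken at exactly one node, say after $m$ marked ticks. Let $q$ be the probability of the main node that executes the halting instruction. Then $\omega\le q\rho^m$.

By (8), a node of probability $q'$ has loss below $\beta\omega/q'$. Its miss therefore satisfies
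$$|\xi|\le4\sqrt{\beta\omega/q'}.\tag{9}$$

The *ideal* register at a node is the value that the same exits would produce with $\tau=\tau_0$ and zero misses. We define $G$ from the ideal register. By (6), a tick multiplies the error in the register by the same factor as the register, and adds $O(|\xi|)$. Below, implied constants do not depend on $\rho$, $\beta$, $m$ or the machine. Put $\rho=5000^{-2}$ and $\delta=\sqrt{\beta\rho^m}$.

*Step 1: the main chain is accurate.* The initial loss gives $|\tau-\tau_0|\le\delta$. The main nodes up to the halting one have probability at least $q$, so their misses are $O(\delta)$. Their factors are at most $3/5$. The error is therefore $O(\delta)$ at these nodes and at the entries of their tests.

*Step 2: the prize bounds $G$.* At the marked node that follows $i$ marked ticks, $\omega/q'\le\rho^{m-i}$. Its miss is later amplified by $O(5^{m-i})$. By (9) and Step 1, the ideal register at the marked stop differs from the target by
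$$O\Big(\sqrt\beta\,\sum_{j\ge0}(5\sqrt\rho)^j\Big)=O(\sqrt\beta).$$
For small $\beta$, its absolute value is thus at least $T/2$. That absolute value is $TQ/G$, where $Q\le5^m$ and $G$ belongs to the halting node. Since $G$ increases along the main chain,
$$G\le2\cdot5^m\quad\text{at every main node up to the halting one.}\tag{10}$$

*Step 3: a false claim is too expensive.* The machine does not halt, so some claim made before the halting node is false. At the first false claim, $G$ is a valid encoding, and $G\ne sQ$ for every product $Q$ of elements of $\mathcal P$.

Follow the chain of nodes in the test of that claim, and let $T$ now denote its target. At each of these nodes, the ideal register has absolute value $TsQ/G$. Since $G$ and $sQ$ are distinct integers, (10) shows that it differs from the target by at least
$$T/G\ge T/(2\cdot5^m).$$

The node that follows $i$ test ticks has probability at least $q\,25^{-i}/72$. By (9), its miss is $O(5^i\delta)$. Its accumulated error and its own miss together are $O((i+1)5^i\delta)=O(10^i\delta)$. For $i\le3m+10$, this is
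$$O\big(\sqrt\beta\,(1000\sqrt\rho)^m\big)=O(\sqrt\beta\,5^{-m}),$$
which is below $T/(2\cdot5^m)$ for small $\beta$. So none of these nodes takes the stop.

After $3m+10$ test ticks, the ideal register has absolute value at least $T\,2^{3m+10}/(2\cdot5^m)\ge512\,T$. The actual register then satisfies $|D|\ge511\,\eta/75>6\eta$, which is impossible on $\Omega$.

Hence $\lim_NV_N=\theta$. The halting problem for two-counter machines is undecidable [20], and the theorem follows. ∎

**Remark 2.** Label the first main station with a proposition $\mathit{bad}$. The task $\square\neg\mathit{bad}$ then leaves only the second initial exit. So it is also undecidable whether a safety task lowers $\lim_NV_N$. For the long-run value $J$, the same question is decidable in polynomial time by [1].

## VII. Approximate Synthesis

Theorem 2 does not prevent approximation. The following procedure uses the familiar device of replacing a fixed horizon by a sum of memoryless ones [22].

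Assume that the data are rational and that $\mathtt R\le\mathtt C$. Let $\mu_0$ be a stationary policy that satisfies $\varphi$ with probability one from every state. Let $b_0$ be its largest expected total number of off-task steps. Both can be computed in polynomial time.

**Algorithm 1** (input: $\mathcal M$, $N\ge b_0^2$, rational $\epsilon\in(0,1)$).

1. Put $L=\min\{N,\lceil256\kappa^2/\epsilon^2\rceil\}$. Round rewards down and costs up to multiples of $\epsilon/8$.
2. Build an MDP in which each step is *sampled* with probability $L/N$, independently and after the action is chosen. Its state also records the number of samples and their total rounded reward and cost. It ends at the $L$-th sample and pays the ratio $\hat F$ of these totals.
3. By linear programming [23], maximize $E[\hat F]$ subject to at most $\lceil\sqrt N\rceil+b_0$ expected off-task steps.
4. Run the resulting policy with simulated sampling, and switch to $\mu_0$ at the $L$-th sample.

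**Proposition 3.** Algorithm 1 runs in time polynomial in the size of $\mathcal M$, $\kappa$, $1/\epsilon$ and $\log N$. Its policy lies in $\Pi^\varphi$, achieves $E[F_N]\ge V_N-\epsilon$, and satisfies the relaxed bound $E[O_N]\le\lceil\sqrt N\rceil+2b_0$.

*Proof.* Fix any policy, and let $\nu$ be the number of steps up to the $L$-th sample. Then $E[\nu]=N$ and $E|\nu-N|\le N/\sqrt L$.

Let $g_t$ be $R_t$ or $C_t$, and let $\chi_t$ indicate that step $t$ is sampled. The stopped martingale $\sum_{t<\nu}(\chi_t-L/N)g_t$ has second moment at most $\kappa^2L$. So the sample average of $g$ and its $N$-step average differ by at most $2\kappa/\sqrt L$ in mean. They coincide if $L=N$.

For $0\le x\le y$ and $y,y'\ge1$, we have $|x/y-x'/y'|\le|x-x'|+|y-y'|$. Including the rounding error, $E|F_N-\hat F|\le\epsilon/2$.

Any policy admissible for $V_N$, followed by $\mu_0$ after step $N$, is feasible in line 3. This proves the efficiency guarantee. The switch to $\mu_0$ gives the task and the off-task bound. The MDP of line 2 has polynomial size. ∎

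## VIII. Case Studies

### A. Case Study 1

A robot works at a site with reward $1$ and cost $2$ per step. It may relocate once. With equal probabilities, it then reaches a site with $(r,c)=(4,4)$ or one with $(r,c)=(0,1)$. Every site has a charger, so the task $\square\lozenge\mathit{charge}$ always holds.

Every fixed policy has long-run efficiency $1/2$. Relocating after a fraction $t$ of the mission yields, in the limit,
$$\frac12\left(\frac{4-3t}{4-2t}+\frac{t}{1+t}\right).$$
This concave function is maximized at $t=1/2$. By Lemma 2, $\lim_NV_N=7/12>J$. Three states thus suffice for a gap.

### B. Case Study 2

Take two states, $+1$ and $-1$. Each has two actions, of costs $1$ and $2$, and both actions lead to a uniformly random state. The reward is the cost plus the current state. This MDP is communicating, and
$$F_N=1+\frac{W_N}{\sum_{t<N}C_t},\qquad W_N=\sum_{t<N}s_t.$$
Hence $J=1$.

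Use cost $1$ during the first half of the mission. Keep it if $W_{\lfloor N/2\rfloor}\ge0$, and switch to cost $2$ otherwise. The central limit theorem gives
$$V_N\ge1+\frac{1+o(1)}{6\sqrt{\pi N}}.$$
So the error term in Proposition 2 has the correct order, whereas average reward has error $O(1/N)$.

## IX. Conclusion

We compared long-run efficiency with the efficiency of long missions of known length. The two agree in communicating MDPs. For nonnegative rewards and costs in $[1,\kappa]$, they differ in the worst case by exactly the factor $\kappa\ln\kappa/(\kappa-1)$. This gives the policies of [1] a sharp asymptotic guarantee for the missions of Problem 1. Whether the two values agree in a given MDP is undecidable.

Our reduction uses MDPs of infinite depth. The complexity of the problem at finite depth remains open.
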